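\documentclass[conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\HFO}{\mathcal{H}_{FO}}

\begin{document}
\title{\LARGE \bf Hybrid Feedback Optimization Beyond Convexity: An Exact\\
Condition for Stability Under Every Constant Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}
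\maketitle

\begin{abstract}
Hybrid feedback can stabilize sets that continuous feedback cannot, which
suggests using it for feedback optimization with nonconvex costs and
constraints. We determine exactly when this works. We consider exponentially
stable nonlinear plants with a compact input set, distinct steady states for
distinct inputs, and an unknown constant output disturbance. We ask for one
well-posed hybrid controller that, for every disturbance, globally
asymptotically stabilizes a compact set of optimal steady states, with these
sets bounded for bounded disturbances. First, we show that such a controller
exists if and only if the optimizers contain a closed family in which no
isolated piece vanishes as the disturbance varies. In that case a
sampled-data controller suffices, with arbitrary positive bounds on its
sampling and computation times. It uses the steady-state map and bounds on the
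plant's transients. Next, we take the output cost to be quadratic, the
steady-state output map to be injective, and the disturbance to be
unrestricted. Then continuous controllers succeed exactly when the problem is
convex in the output. Hybrid controllers succeed exactly when no hyperplane
splits a set of optimal outputs, which holds for a nowhere dense set of
nonconvex costs. For linear plants with quadratic costs, this condition says
that no disturbance creates a spurious local minimum.
\end{abstract}

\section{Introduction}
Feedback optimization steers a stable plant to an optimal steady state by
running an optimization algorithm on measured outputs~\cite{survey}. Its main
advantage over planning offline is that the disturbance need not be known:
one controller serves for all of its values.

Chuy, Hale, and Sanfelice~\cite{chuy} modeled this loop as a well-posed hybrid
system in the framework of~\cite{book}, with one timer for sampling and
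another for computation. They treated linear plants, convex input sets, and
quadratic costs, approximated each sample by its steady-state value, and
proved convergence to a ball and robustness over bounded horizons. They left
nonconvex objectives and nonlinear dynamics to future work.

There is reason to expect much from hybrid controllers in that setting.
Switching and hysteresis overcome the topological obstructions that limit
continuous feedback~\cite{bhat,disconnected}, and every system that is
asymptotically controllable to a compact set can be robustly stabilized to it
by hybrid feedback~\cite{prieur}. However, that result concerns one fixed
target. In feedback optimization the target depends on the disturbance.

We therefore ask which problems can be solved, for all disturbances at once,
by any well-posed hybrid controller. Here ``solved'' refers to global
asymptotic stability (Definition~\ref{def:solve}), the property that yields
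robustness over unbounded horizons.

This paper makes the following contributions:
\begin{itemize}
\item We give a necessary and sufficient condition for solvability. It applies
to exponentially stable plants with distinct steady states for distinct
inputs, any compact input set, and any closed set of desired inputs
(Theorem~\ref{th:main}). When it holds, a two-timer controller that uses the
actual sampled outputs succeeds (Proposition~\ref{prop:gas}).
\item For quadratic output costs, injective steady-state output maps, and
unrestricted disturbances, we reduce the condition to a geometric test
(Theorem~\ref{th:split}). Nonconvex costs generically fail it
(Corollary~\ref{cor:generic}).
\item In the same setting, we show that the least suboptimality that
continuous controllers can stabilize equals the gap between the cost and its
convex envelope. With one output, hybrid controllers do no better
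(Theorem~\ref{th:cont}).
\item If in addition the plant is linear and the cost is quadratic, we show
that solvability is equivalent to the absence of spurious local minima, and
that a cubic proximal step then suffices (Theorem~\ref{th:lin}). Spheres and
the rotation group give problems that hybrid controllers solve and continuous
ones cannot (Section~\ref{sec:ex}).
\end{itemize}

Earlier work analyzes particular algorithms. Feedback optimization of
nonconvex problems is studied in~\cite{timescale,haberle,safe}, sampled-data
loops in~\cite{fes,satellite}, and hybrid model-free optimization, including
on compact manifolds, in~\cite{ochoa,poveda}. It is classical that branches of
minimizers can end, forcing path-following methods to jump~\cite{guddat}. To
our knowledge, there is no earlier characterization of the problems that some
hybrid feedback optimizer can solve.

We use several existing ideas. Our condition is a form of Whyburn's
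quasi-openness~\cite{whyburn}. The fixed-point argument for
Theorem~\ref{th:cont} follows Klee's approach to the convexity of Chebyshev
sets~\cite{klee}. Sets that meet every ball in a connected set, and their
relation to connected sets of nearest points, were studied by
Vlasov~\cite{vlasov}; see also Banchoff~\cite{banchoff}. The controller
combines a dead zone~\cite{deadzone} with a norm estimator~\cite{sontag}, and
cubic regularization comes from~\cite{cubic}.

Section~\ref{sec:prelim} gives background. Section~\ref{sec:model} states the
problems and the hybrid model, and Section~\ref{sec:prop} establishes its
properties. Section~\ref{sec:solv} characterizes solvability, and
Section~\ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and
$\|v\|_{\mathcal{Z}}$ for the distance from $v$ to a set $\mathcal{Z}$. The
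closed ball of radius $r$ about $v$ is $B_r(v)$, and $\Pi_{\mathcal{Z}}$ is
the projection onto a closed convex set $\mathcal{Z}$. For
$\K\subset\U\times\D$, the \emph{fiber} over $d$ is
$\K(d)=\{u:(u,d)\in\K\}$. A \emph{piece} of a compact set is a nonempty subset
that is both open and closed in it.

We use the following standard fact. If $\U$ is compact and $\K$ is closed,
then $d\mapsto\K(d)$ is upper semicontinuous. If the fibers over a connected
set of $d$ are also nonempty and connected, then their union is connected.

\subsection{Feedback Optimization Background and Setup}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=\psi(x)+d,
\end{equation}
where $x\in\R^n$, $u\in\U$, and $d\in\D$ is constant and unknown. The set
$\U\subset\R^m$ is nonempty and compact but need not be convex. The set
$\D\subset\R^p$ is nonempty, closed, and convex. The maps $f$ and $\psi$ are
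continuous, and $f$ is locally Lipschitz in $x$. The following assumption
holds throughout.

\begin{assumption}\label{as:plant}
There is a continuous injective map $s:\U\to\R^n$ with $f(s(u),u)=0$. With
$h:=\psi\circ s$, there are a continuous $V:\R^n\times\U\to\R_{\ge0}$ and
constants $c,\rho,\beta>0$ such that $V(s(u),u)=0$ and
\begin{enumerate}
\item $V(x,u)\ge\max\{c\|x-s(u)\|,\ \|\psi(x)-h(u)\|\}$;
\item $V(x(t),u)\le e^{-\rho t}V(x(0),u)$ for constant $u$;
\item $V(x,u')\le V(x,u)+\beta\|u'-u\|$.
\end{enumerate}
\end{assumption}

For $\dot x=Ax+Bu$ and $y=\Psi x+d$, this holds when $A$ is Hurwitz and $B$
has full column rank. One takes $V$ to be a multiple of $\|x+A^{-1}Bu\|_P$,
where $P\succ0$ and $A^\top P+PA\preceq-2\rho P$.

Given a continuous cost $\Phi$, set $J_d(u)=\Phi(u,h(u)+d)$ and
\[
\Gamma_\epsilon=\{(u,d)\in\U\times\D: J_d(u)\le\textstyle\min_\U J_d+\epsilon\}.
\]
The set $\Gamma:=\Gamma_0$ describes the global minimizers. More generally, a
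\emph{target} is any closed set $\T\subset\U\times\D$. Examples are
$\Gamma_\epsilon$ and the set of stationary points of a smooth problem.

\subsection{Background on Hybrid Systems}
We use hybrid time $(t,j)$ and the solution concept of~\cite{book}. A system
$(C,F,D,G)$ satisfies the \emph{hybrid basic conditions} if $C$ and $D$ are
closed, $F$ and $G$ are outer semicontinuous, locally bounded, and nonempty on
$C$ and $D$ respectively, and $F$ has convex values.

A \emph{controller} has a state $\chi$ in a closed set $\X\subset\R^k$ and a
continuous output map $u=\kappa(\chi)\in\U$. Its data may depend on
$(\chi,x,d)$ and satisfy the hybrid basic conditions jointly in these
variables. Its flow and jump sets together cover $\X\times\R^n\times\D$, and
its jumps land in $\X$. It is an \emph{output-feedback} controller if it
depends on $(x,d)$ only through $y$. Connecting it to~\eqref{eq:plant}, with
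$x^+=x$ at jumps, gives a hybrid system $\Hy_d$ with state $\zeta=(x,\chi)$.

\begin{definition}\label{def:solve}
A controller \emph{solves} the target $\T$ if, for each $d\in\D$, all maximal
solutions to $\Hy_d$ are complete and there is a nonempty compact set
\[
\A_d\subset\{(x,\chi):\kappa(\chi)\in\T(d),\ x=s(\kappa(\chi))\}
\]
that is globally asymptotically stable for $\Hy_d$, and if the union of the
$\A_d$ over each bounded set of $d$ is bounded. We then call $\T$
\emph{solvable}.
\end{definition}

The \emph{$\iota$-inflation} of $(C,F,D,G)$ has flow set $C+B_\iota(0)$, flow
map $\overline{\conv}\,F(B_\iota(\zeta)\cap C)+B_\iota(0)$, jump set
$D+B_\iota(0)$, and jump map $G(B_\iota(\zeta)\cap D)+B_\iota(0)$. We use the
following result~\cite[Theorem 7.12 and Lemma 7.20]{book}. Suppose that the
basic conditions hold and a compact set $\A$ is globally asymptotically
stable. Then there is $\omega\in\mathcal{KL}$ such that, for each bounded set
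of initial states and each $\eta>0$, some $\iota>0$ ensures
\begin{equation}\label{eq:KL}
\|\phi(t,j)\|_\A\le\omega(\|\phi(0,0)\|_\A,t+j)+\eta
\end{equation}
for all solutions $\phi$ to the $\iota$-inflation that start in that set.

A \emph{$(d,\epsilon)$-trajectory} is a concatenation of finitely many
solutions to systems $\Hy_{d'}$ with $d'\in\D\cap B_\epsilon(d)$. The value
$d'$ may differ from one solution to the next.

\begin{lemma}\label{lem:robust}
Suppose that a controller solves a target. For every $d\in\D$, bounded set
$\mathcal{B}$, and $\eta>0$, there are $\epsilon,T>0$ such that every
$(d,\epsilon)$-trajectory $\phi$ from $\mathcal{B}$ satisfies
$\|\phi(t,j)\|_{\A_d}\le\eta$ whenever $t+j\ge T$.
\end{lemma}
\begin{proof}
Take $\iota$ for which~\eqref{eq:KL} holds for $\Hy_d$ with $\eta/2$ in place
of $\eta$. Take a compact set whose interior contains all states allowed by
that bound. The data of $\Hy_{d'}$ are locally bounded and have closed graphs
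jointly in $(\zeta,d')$. Hence, on this compact set, they are contained in the
$\iota$-inflation of $\Hy_d$ when $\|d'-d\|\le\epsilon$ and $\epsilon$ is
small. A $(d,\epsilon)$-trajectory thus obeys~\eqref{eq:KL} up to and
including its first exit from the interior. So it never exits, and the claim
follows from~\eqref{eq:KL}.
\end{proof}

\section{A Hybrid Model for Nonconvex Feedback Optimization}\label{sec:model}
We address three problems.

\begin{problem}\label{p1}
Characterize the solvable targets, and construct a sampled-data
output-feedback controller for each of them.
\end{problem}
\begin{problem}\label{p2}
Express the solvability of $\Gamma$ in terms of the cost and the input set.
\end{problem}
\begin{problem}\label{p3}
Determine what hybrid controllers achieve that continuous controllers do not.
\end{problem}

\subsection{Descent Rules}
The gradient step of~\cite{chuy} is replaced by a step of the following kind.

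\begin{definition}\label{def:rule}
A \emph{descent rule} for $\K\subset\U\times\D$ is a pair $(W,S)$ such that
\begin{enumerate}
\item $W:\U\times\D\to\R_{\ge0}$ is continuous and vanishes exactly on $\K$,
and all fibers of $\K$ are nonempty;
\item $S:\U\times\D\rightrightarrows\U$ has a closed graph and nonempty
values;
\item for each $z'\in S(z,d)$, either $W(z',d)<W(z,d)$, or $z'=z$ and
$W(z,d)=0$.
\end{enumerate}
\end{definition}

\subsection{Flow and Jump Sets}
The controller state is $\chi=(u,z,\hat d,\nu,\tau_c,\tau_g)$. It consists of
the applied input, the current iterate, an estimate of $d$, a bound on the
plant's transient, and the sampling and computation timers. Fix any
$0<\tau_{c,\min}\le\tau_{c,\max}$ and $0<\tau_{g,\min}\le\tau_{g,\max}$, and
let
\[
\X=\U\times\U\times\D\times\R_{\ge0}\times[0,\tau_{c,\max}]\times[0,\tau_{g,\max}].
\]
The closed-loop flow set is $\R^n\times\X$. The jump set is the subset on
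which $\tau_c=0$ or $\tau_g=0$.

\subsection{Flow and Jump Maps}
During flows,
\[
\dot x=f(x,u),\qquad\dot\nu=-\rho\nu,\qquad\dot\tau_c=\dot\tau_g=-1,
\]
and $u$, $z$, and $\hat d$ are constant. When $\tau_g=0$, a
\emph{computation} sets
\begin{equation}\label{eq:G1}
z^+\in S(z,\hat d),\qquad\tau_g^+\in[\tau_{g,\min},\tau_{g,\max}].
\end{equation}
When $\tau_c=0$, a \emph{sample} forms $b=y-h(u)$ from the measured output and
sets
\begin{equation}\label{eq:G2}
\begin{aligned}
\hat d^+&=\Pi_\D\big[\Pi_{B_{2\nu}(b)}[\hat d]\big], & u^+&=z,\\
\nu^+&=\nu+\beta\|z-u\|, & \tau_c^+&\in[\tau_{c,\min},\tau_{c,\max}].
\end{aligned}
\end{equation}
Other states are unchanged. If both timers are zero, either jump may occur
first. We call this system $\HFO$. Its controller uses $h$, $\rho$, and
$\beta$, and no other information about the plant.

\section{Properties of the Hybrid Model}\label{sec:prop}
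\subsection{Well-Posedness and Existence of Solutions}
\begin{lemma}\label{lem:wp}
For any descent rule, $\HFO$ satisfies the hybrid basic conditions. Its
maximal solutions are complete and non-Zeno, and they have infinitely many
jumps of each type.
\end{lemma}
\begin{proof}
The flow and jump sets are closed and the flow map is continuous. The jump map
is the union of two locally bounded maps with closed graphs. Flow is possible
until a timer reaches zero, and then a jump into $\R^n\times\X$ is possible.
Assumption~\ref{as:plant} excludes finite escape. Finally, the time between
consecutive jumps of the same type lies in a compact subset of $(0,\infty)$.
\end{proof}

\subsection{Stability}
We first show that a descent rule tolerates small errors in $d$.

\begin{lemma}\label{lem:track}
Let $(W,S)$ be a descent rule for $\K$. For each $d\in\D$ and $\eta>0$ there
is $\eta'>0$ with the following property. If $z_{k+1}\in S(z_k,d_k)$ and
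$\|d_k-d\|\le\eta'$ for all $k$, then
\[
\|z_k\|_{\K(d)}\le\eta\quad\text{and}\quad\|z_{k+1}-z_k\|\le\eta
\]
for all large $k$. This holds for all $k$ if $\|z_0\|_{\K(d)}\le\eta'$.
\end{lemma}
\begin{proof}
Write $w=W(\cdot,d)$, and note that $S(z,d)=\{z\}$ when $w(z)=0$. By
compactness and closedness, there is $r_1>0$ such that $w(z)\le r_1$,
$\|d'-d\|\le r_1$, and $z'\in S(z,d')$ imply
\[
\max\{\|z\|_{\K(d)},\ \|z'-z\|,\ w(z')\}\le\eta .
\]
The same statement with $r_1$ in place of $\eta$ gives $r_2\le r_1$. By
compactness again, there are $\alpha>0$ and $\eta'\le r_2$ such that
$w(z')\le w(z)-\alpha$ whenever $w(z)\ge r_2$, $\|d'-d\|\le\eta'$, and
$z'\in S(z,d')$. Thus $\{w\le r_1\}$ is reached in finitely many steps and is
never left. Reduce $\eta'$ so that $\|z_0\|_{\K(d)}\le\eta'$ implies
$w(z_0)\le r_1$.
\end{proof}

\begin{proposition}\label{prop:gas}
Let $(W,S)$ be a descent rule for $\K$. For all timer bounds, the controller
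of $\HFO$ solves $\K$, with
\[
\A_d=\{\zeta: u=z\in\K(d),\ x=s(u),\ \hat d=d,\ \nu=0\}.
\]
\end{proposition}
\begin{proof}
The sets $\A_d$ are nonempty and compact, and they are bounded for bounded
$d$. Fix $d$ and a maximal solution, and set
$\vartheta=\exp(-\rho\tau_{c,\min})$.

\emph{Step 1: The transient.} Let $E=\max\{V(x,u)-\nu,0\}$. By
Assumption~\ref{as:plant}, $E$ does not increase at jumps and decays at rate
at least $\rho$ during flows. Hence $E(t,j)\le e^{-\rho t}E(0,0)$.

\emph{Step 2: The estimate.} At a sample, $\|b-d\|\le\nu+E$, so some
$d'\in B_\nu(b)$ has $\|d'-d\|\le E$. Let $a=\Pi_{B_{2\nu}(b)}[\hat d]$ and
$\sigma=\|a-\hat d\|$. Move a point $w$ at unit speed from $\hat d$ to $a$,
that is, directly toward $b$. Along the way $\|d'-b\|\le\|w-b\|/2$, so the
rate of change of $\|w-d'\|$ is
\[
-\frac{\langle w-b,w-d'\rangle}{\|w-b\|\,\|w-d'\|}\le-\frac{1/2}{3/2}=-\frac13 .
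\]
Since $\Pi_\D$ is nonexpansive, we have $\|\hat d^+-\hat d\|\le\sigma$ and
$\|\hat d^+-d\|\le\|\hat d-d\|+2E-\sigma/3$. Summing over the samples up to
any $(t,j)$ gives
\begin{equation}\label{eq:fejer}
\|\hat d(t,j)-d\|+\frac13\sum\sigma\le\|\hat d(0,0)-d\|+\frac{2E(0,0)}{1-\vartheta}.
\end{equation}

\emph{Step 3: Attractivity.} By~\eqref{eq:fejer}, $\sigma\to0$ and $\hat d$
converges to some $d_\infty\in\D$. Apply Lemma~\ref{lem:track} at $d_\infty$
to tails of the sequence of iterates. It shows that $z$ approaches
$\K(d_\infty)$ and that its steps tend to zero. At most
$\bar n=1+\tau_{c,\max}/\tau_{g,\min}$ computations occur between consecutive
samples, so $\|z-u\|\to0$. From one sample to the next, $\nu$ is replaced by
at most $\vartheta(\nu+\beta\|z-u\|)$. Therefore $\nu\to0$ and
$V\le\nu+E\to0$, which gives $b\to d$. Since $\|b-\hat d\|\le2\nu+\sigma$ at
samples, $d_\infty=d$. Thus the solution converges to $\A_d$.

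\emph{Step 4: Stability.} Given $\eta>0$, take $\eta'$ from
Lemma~\ref{lem:track}. If the initial state is close enough to $\A_d$, then
$\|z(0,0)\|_{\K(d)}\le\eta'$, and~\eqref{eq:fejer} keeps
$\|\hat d-d\|\le\min\{\eta,\eta'\}$. Then, at all times,
$\|z\|_{\K(d)}\le\eta$ and
\begin{align*}
\|z-u\|&\le\|z(0,0)-u(0,0)\|+\bar n\eta,\\
\nu&\le\nu(0,0)+\beta(1-\vartheta)^{-1}\sup\|z-u\|,\\
c\|x-s(u)\|&\le\nu+E(0,0).
\end{align*}
These bounds tend to zero with $\eta$ and the initial distance to $\A_d$.
\end{proof}

\begin{remark}
No separation between the timers and the plant is needed. Moreover,
\eqref{eq:KL} now applies to $\HFO$. For each $d$ and each bounded set of
initial states, sufficiently small errors in the measurements, the model, and
the timers keep solutions within any prescribed tolerance of the nominal
$\mathcal{KL}$ bound for all time.
\end{remark}

\section{Solvability Analysis}\label{sec:solv}
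\subsection{A Necessary and Sufficient Condition}
\begin{definition}
A closed set $\K\subset\U\times\D$ with nonempty fibers is \emph{persistent}
if, for every $d\in\D$, every piece $P$ of $\K(d)$, and every $\eta>0$, the
fiber $\K(d')$ contains a point within $\eta$ of $P$ for all $d'\in\D$ close
enough to $d$.
\end{definition}

By upper semicontinuity, a closed set with nonempty connected fibers is
persistent. Thus persistence allows a fiber to collapse abruptly to a small
part of itself, and a continuous selection need not exist. It forbids the
disappearance of an isolated piece. The next result solves Problem~\ref{p1}.

\begin{theorem}[Solvability]\label{th:main}
Under Assumption~\ref{as:plant}, the following are equivalent for a target
$\T$:
\begin{enumerate}
\item[(a)] Some controller, possibly measuring $x$ and $d$, solves $\T$.
\item[(b)] $\T$ contains a persistent set.
\item[(c)] There is a descent rule with which the output-feedback controller
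of $\HFO$ solves $\T$ for all timer bounds.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a).

\emph{(a) implies (b).} For $\epsilon\in(0,1]$, let $I(d,\epsilon)$ be the set
of states within $\epsilon$ of $\A_{d'}$ for some
$d'\in\D\cap B_\epsilon(d)$. This set is bounded. Let $X(d,\epsilon)$ be the
closure of the set of values $x(t,j)$ with $t+j\ge1/\epsilon$ along
$(d,\epsilon)$-trajectories from $I(d,\epsilon)$. These sets shrink as
$\epsilon$ decreases. Define
\[
X(d)=\bigcap_{\epsilon}X(d,\epsilon),\qquad\K(d)=s^{-1}(X(d)).
\]
Apply Lemma~\ref{lem:robust} with $\mathcal{B}=I(d,1)$. It shows that
$X(d,\epsilon)$ is compact for small $\epsilon$, and that $X(d)$ lies in the
projection of $\A_d$ onto the plant state. Hence $X(d)\subset s(\T(d))$ and
$\K\subset\T$. Since $s$ is a homeomorphism of $\U$ onto its image, it
suffices to verify persistence for $X$.

A maximal solution to $\Hy_d$ converges to $\A_d$, so for each $\epsilon$ it
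has a tail that starts in $I(d,\epsilon)$. Therefore
\begin{equation}\label{eq:cluster}
\text{all cluster points of $x$ along it lie in $X(d)$.}
\end{equation}
In particular, $X(d)\neq\emptyset$. If $\|d'-d\|\le\epsilon/2$, then
$X(d')\subset X(d',\epsilon/2)\subset X(d,\epsilon)$. Hence $X$ has a closed
graph.

Now let $P$ be a piece of $X(d)$. Let $O_1$ and $O_2$ be the open
$\eta$-neighborhoods of $P$ and $X(d)\setminus P$, with $\eta$ so small that
they are disjoint. By compactness, $X(d,\epsilon)\subset O_1\cup O_2$ for some
$\epsilon$. Since $P\subset X(d,\epsilon)$, some $(d,\epsilon)$-trajectory
from $I(d,\epsilon)$ has $x(t,j)\in O_1$ at a time with $t+j\ge1/\epsilon$.

Take any $d'\in\D\cap B_\epsilon(d)$, and continue this trajectory from
$(t,j)$ by a maximal solution to $\Hy_{d'}$. The result is again a
$(d,\epsilon)$-trajectory, so $x$ remains in $O_1\cup O_2$. The plant state is
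continuous during flows and unchanged at jumps, so it remains in $O_1$.
By~\eqref{eq:cluster} applied to $d'$, the set $X(d')$ has a point within
$\eta$ of $P$.

\emph{(b) implies (c).} Let $\K\subset\T$ be persistent. By
Proposition~\ref{prop:gas}, it suffices to find a descent rule for $\K$. Let
$\delta(z,d)$ be the distance from $(z,d)$ to $\K$, and define
\begin{align*}
L(z,z',d)&=\|z'-z\|^{m+1}+\delta(z,d)^{m+1},\\
W(z,d)&=\inf\sum_{k\ge0}L(z_k,z_{k+1},d),
\end{align*}
where the infimum is over all sequences in $\U$ with $z_0=z$. The function $W$
is finite, because one step reaches $\K(d)$, and it vanishes exactly on $\K$.
The sum is lower semicontinuous and the space of sequences is compact in the
product topology. Hence $W$ is lower semicontinuous.

We claim that $W(z,d)\to0$ as $(z,d)$ tends to any $(\bar z,\bar d)\in\K$. Fix
$\eta\in(0,1]$. Let $P$ be the set of points that can be joined to $\bar z$ by
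a finite chain in $\K(\bar d)$ with links shorter than $\eta$. It is a piece
of $\K(\bar d)$. If $(z,d)$ is close enough to $(\bar z,\bar d)$, then
$\|z-\bar z\|<\eta$ and $\|d-\bar d\|<\eta$. By persistence, there are also
$z'\in\K(d)$ and $z''\in P$ with $\|z'-z''\|<\eta$.

Take a chain from $\bar z$ to $z''$ with the fewest links. Its nonconsecutive
points are at least $\eta$ apart. So it has at most $2N$ points, where
$N=(1+2\operatorname{diam}(\U)/\eta)^m$ bounds the size of an $\eta$-separated
subset of $\U$. Start at $z$, follow this chain, move to $z'$, and stay there.
Along this sequence $\delta(\cdot,d)\le2\eta$, so
\[
W(z,d)\le(2N+1)(1+2^{m+1})\eta^{m+1}=O(\eta).
\]
This proves the claim.

Next we show that $W$ is upper semicontinuous at every $(z,d)$. Take a
sequence from $z$ with cost at most $W(z,d)+\eta$. Then $\delta(z_k,d)\to0$,
so the sequence has a cluster point in $\K(d)$. By the claim, $W<\eta$ on a
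neighborhood of $(z_k,d)$ for some $k\ge1$. From a point
$(\tilde z,\tilde d)$ near $(z,d)$, visit $z_1,\dots,z_k$ and then continue at
cost less than $\eta$. This gives
$\limsup W(\tilde z,\tilde d)\le W(z,d)+2\eta$. Hence $W$ is continuous.

Finally, let
\[
S(z,d)=\argmin_{z'\in\U}\ \big[L(z,z',d)+W(z',d)\big].
\]
This map has nonempty values and a closed graph. By the dynamic programming
principle, $W(z',d)=W(z,d)-L(z,z',d)$ for $z'\in S(z,d)$. Since $L$ vanishes
only when $z'=z\in\K(d)$, the pair $(W,S)$ is a descent rule.
\end{proof}

The following consequence of persistence is the form that we use to prove
impossibility.

\begin{lemma}\label{lem:cross}
Let $\K$ be persistent, and partition $\U$ into two relatively open sets
$O_1,O_2$ and a closed set $\Sigma$. If $\K(d_1)\subset O_1$ and
$\K(d_2)\subset O_2$, then $\K(d)$ meets $\Sigma$ for some $d$ on the segment
$[d_1,d_2]$.
\end{lemma}
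\begin{proof}
Suppose not, and consider the set of $d\in[d_1,d_2]$ for which $\K(d)$ meets
$O_1$. It is closed, because $\K$ and $O_1\cup\Sigma$ are closed. It is open in
the segment, because $\K(d)\cap O_1$ is then a piece of $\K(d)$. It contains
$d_1$ but not $d_2$, which is impossible.
\end{proof}

\subsection{Quadratic Output Costs}
We now turn to Problem~\ref{p2}. The rest of Section~\ref{sec:solv} uses the
following assumption.

\begin{assumption}\label{as:cost}
The map $h$ is injective on $\U$, $\D=\R^p$, and
$\Phi(u,y)=\Phi_u(u)+\frac12\|y-\hat y\|_{Q_y}^2$ with $\Phi_u$ continuous and
$Q_y\succ0$.
\end{assumption}

We identify $\U$ with $\V=h(\U)$ through the homeomorphism $v=h(u)$, and we
identify $d$ with $\theta=Q_y(d-\hat y)$. Up to a term that does not depend on
$u$, the cost $J_d(u)$ equals
\[
\Lambda(v)+\langle\theta,v\rangle,\qquad
\Lambda(v):=\Phi_u(h^{-1}(v))+\tfrac12\|v\|_{Q_y}^2 .
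\]
Its minimum $\mu(\theta)$ over $\V$ is concave in $\theta$, and every
minimizer is a supergradient of $\mu$. We say that a hyperplane \emph{splits}
a set if it misses the set and has points of the set on both sides.

\begin{theorem}[Hybrid Controllers]\label{th:split}
Under Assumptions~\ref{as:plant} and~\ref{as:cost}, the following are
equivalent:
\begin{enumerate}
\item[(a)] $\Gamma$ is solvable.
\item[(b)] For every $d$, no hyperplane splits $h(\Gamma(d))$.
\item[(c)] $h(\Gamma(d))$ is connected whenever it lies in a line.
\item[(d)] $\Gamma$ contains a closed set with nonempty connected fibers.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(a) implies (b).} Suppose that $\{\langle\xi,v\rangle=r\}$ splits
$\Gamma(\theta_0)$. Let $O_1$, $\Sigma$, and $O_2$ be the parts of $\V$ on
which $\langle\xi,v\rangle$ is less than, equal to, and greater than $r$. For
$v\in\Gamma(\theta_0+t\xi)$ and $v_0\in\Gamma(\theta_0)$, adding the two
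optimality inequalities gives $t\langle\xi,v-v_0\rangle\le0$. Together with
upper semicontinuity, this gives $t_0>0$ such that
\begin{equation}\label{eq:wall}
\begin{gathered}
\Gamma(\theta_0+t_0\xi)\subset O_1,\qquad\Gamma(\theta_0-t_0\xi)\subset O_2,\\
\Gamma(\theta_0+t\xi)\cap\Sigma=\emptyset\quad\text{for }|t|\le t_0 .
\end{gathered}
\end{equation}
By Lemma~\ref{lem:cross}, $\Gamma$ contains no persistent set. By
Theorem~\ref{th:main}, it is not solvable.

\emph{(b) implies (c).} A disconnected subset of a line is split by a
hyperplane orthogonal to that line.

\emph{(c) implies (d).} Let $Z$ be the set of $\theta$ at which the
superdifferential of $\mu$ has dimension at least two. It is empty if $p=1$.
For $p\ge2$, this set is countably $(p-2)$-rectifiable for any finite concave
function on $\R^p$~\cite{alberti}. Hence it has zero $(p-1)$-dimensional
Hausdorff measure.

It follows that $O\setminus Z$ is connected for every open ball $O$. Indeed,
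the radial projection of $Z$ from a point outside $Z$ is a null subset of the
unit sphere. So for $a,a'\in O\setminus Z$, almost every $w\in O$ is such that
both $[a,w]$ and $[w,a']$ avoid $Z$.

For $\theta\notin Z$, the set $\Gamma(\theta)$ lies in a line, so it is
connected by (c). Hence $\bigcup_{\theta\in O\setminus Z}\Gamma(\theta)$ is
nonempty and connected. Let $\K$ be the closure of
$\{(v,\theta)\in\Gamma:\theta\notin Z\}$, so that $\K\subset\Gamma$. The fiber
$\K(\theta_0)$ is the intersection of the closures of these unions over the
open balls $O$ centered at $\theta_0$. A nested intersection of nonempty
compact connected sets is nonempty and connected, which proves (d).

\emph{(d) implies (a).} Such a set is persistent, so Theorem~\ref{th:main}
applies.
\end{proof}

\subsection{Comparison with Continuous Controllers}
We call a controller \emph{continuous} if it has two properties. First, apart
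from at most one periodic timer that does not enter $\kappa$, its state lies
in a closed convex set. Second, the closed-loop state after one period (one
time unit if there is no timer) is a single-valued continuous function
$\mathcal{P}(\zeta,d)$ of the initial state and the disturbance. This covers
ordinary differential equations with locally Lipschitz closed loops, and
periodically sampled controllers with continuous updates, on convex state
spaces.

Let $\breve\Lambda$ be the convex envelope of $\Lambda$ on $\conv\V$. It is
lower semicontinuous, and $\breve\Lambda+\langle\theta,\cdot\rangle$ has the
same minimum $\mu(\theta)$. Define
\[
\Delta=\begin{cases}\max_\V(\Lambda-\breve\Lambda)&\text{if $\V$ is convex,}\\
\infty&\text{otherwise.}\end{cases}
\]
Thus $\Delta=0$ exactly when the problem is convex in the variable $v$.
Together with Theorem~\ref{th:split}, the next result solves Problem~\ref{p3}.

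\begin{theorem}[Continuous Controllers]\label{th:cont}
Under Assumptions~\ref{as:plant} and~\ref{as:cost}, let
$\epsilon\in[0,\infty)$. A continuous controller solves $\Gamma_\epsilon$ if
and only if $\epsilon\ge\Delta$. If $p=1$, the same threshold applies to all
hybrid controllers.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $\Delta\le\epsilon$, and let $\K(\theta)$ be the set of
minimizers of $\breve\Lambda+\langle\theta,\cdot\rangle$. Then
$\K\subset\Gamma_\epsilon$. For $z\in\V$, let
\[
W(z,\theta)=\min_{v\in\V}\big[\breve\Lambda(v)+\langle\theta,v\rangle
+\tfrac12\|v-z\|^2\big]-\mu(\theta),
\]
and let $z'=S(z,\theta)$ be the unique minimizer. These are a shifted Moreau
envelope and a proximal map, so both are continuous. The function $W$ vanishes
exactly on $\K$, and $z'=z$ exactly when $z\in\K(\theta)$. Also
$W(z',\theta)\le W(z,\theta)-\frac12\|z'-z\|^2$. Hence $(W,S)$ is a descent
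rule.

Apply~\eqref{eq:G2} and then~\eqref{eq:G1} at each tick of one periodic timer,
storing $u$ and $z$ through their images in the convex set $\V$. This
controller is continuous. Its solutions are solutions to $\HFO$ with the
intermediate jumps omitted, so Proposition~\ref{prop:gas} applies.

\emph{Necessity.} Suppose that a continuous controller solves
$\Gamma_\epsilon$. We omit the timer from the state. Fix $w\in\conv\V$ and
$t>0$, and let $\Theta=t(\V-w)$, which is compact. Let $\mathcal{B}$ be the
intersection of the state space with a closed ball that contains the
$1$-neighborhood of $\A_\theta$ for every $\theta\in\Theta$. This set is
compact and convex. By Lemma~\ref{lem:robust} and a finite cover of $\Theta$,
there is $k\ge1$ such that the $k$th iterate $\mathcal{P}^k(\cdot,\theta)$ maps
$\mathcal{B}$ into itself for every $\theta\in\Theta$.

For $\zeta=(x,\chi)$, set $v(\zeta)=h(\kappa(\chi))$ and
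$\theta(\zeta)=t(v(\zeta)-w)$. By Brouwer's theorem,
$\zeta\mapsto\mathcal{P}^k(\zeta,\theta(\zeta))$ has a fixed point $\zeta$ in
$\mathcal{B}$. For the constant disturbance $\theta=\theta(\zeta)$, the
solution from $\zeta$ is periodic and converges to $\A_\theta$. Hence
$\zeta\in\A_\theta$, and $v=v(\zeta)$ satisfies
\[
\Lambda(v)+\langle\theta,v\rangle\le\mu(\theta)+\epsilon
\le\breve\Lambda(w)+\langle\theta,w\rangle+\epsilon .
\]
That is, $\Lambda(v)+t\|v-w\|^2\le\breve\Lambda(w)+\epsilon$. Letting
$t\to\infty$ gives $w\in\V$ and $\Lambda(w)\le\breve\Lambda(w)+\epsilon$. Thus
$\Delta\le\epsilon$.

\emph{The case $p=1$.} Let $\Gamma_\epsilon$ be solvable, and let $w$ be
interior to $\conv\V$. The fiber $\Gamma_\epsilon(\theta)$ lies below $w$ for
large positive $\theta$ and above $w$ for large negative $\theta$. By
Theorem~\ref{th:main} and Lemma~\ref{lem:cross},
$w\in\Gamma_\epsilon(\theta)$ for some $\theta$. So $w\in\V$ and
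$\Lambda(w)\le\breve\Lambda(w)+\epsilon$. At the endpoints of $\conv\V$ we have
$\Lambda=\breve\Lambda$. Thus $\Delta\le\epsilon$.
\end{proof}

\begin{corollary}\label{cor:generic}
Under Assumptions~\ref{as:plant} and~\ref{as:cost}, fix all data except
$\Phi_u$. Among the costs $\Phi_u$ with $\Delta>0$, those for which $\Gamma$ is
solvable form a closed and nowhere dense set in the uniform norm.
\end{corollary}
\begin{proof}
If $\Gamma$ is not solvable, then Theorem~\ref{th:split}(b) fails and
\eqref{eq:wall} holds. Each condition in~\eqref{eq:wall} says that the
optimality gap is positive on a compact set. These conditions survive small
uniform changes of $\Phi_u$, so the unsolvable costs form an open set.

Now let $\Delta>0$. We claim that some $\Gamma(\theta)$ is not convex. Each
$w$ in the relative interior of $\conv\V$ minimizes
$\breve\Lambda+\langle\theta,\cdot\rangle$ for some $\theta$, and therefore
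lies in $\conv\Gamma(\theta)$. If all fibers were convex, we would have
$w\in\V$ and $\Lambda(w)=\breve\Lambda(w)$ for all such $w$. By continuity,
$\V$ and $\Lambda$ would be convex, contradicting $\Delta>0$.

Hence some line $\mathcal{L}$ meets some $\Gamma(\theta)$ in a disconnected
set. For any $\eta>0$, adding $\eta\|h(u)\|_{\mathcal{L}}^2$ to $\Phi_u$ makes
this intersection the set of minimizers. Then Theorem~\ref{th:split}(c) fails.
\end{proof}

\subsection{Linear Plants and Quadratic Costs}
Finally, we return to the plant and cost of~\cite{chuy}, with $\U$ an
arbitrary nonempty compact set. Let $\dot x=Ax+Bu$ and $y=\Psi x+d$, with $A$
Hurwitz and $H=-\Psi A^{-1}B$ of full column rank. Let
$\Phi_u(u)=\frac12u^\top Q_uu$ with $Q_u\succ0$, and set
$M=Q_u+H^\top Q_yH$.

\begin{theorem}[Linear Plants]\label{th:lin}
In this setting, with $\D=\R^p$, the following are equivalent:
\begin{enumerate}
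\item[(a)] $\Gamma$ is solvable.
\item[(b)] Every closed ball of the norm $\|\cdot\|_M$ meets $\U$ in a
connected or empty set.
\item[(c)] For every $d$, every local minimizer of $J_d$ on $\U$ is global.
\item[(d)] No $d$ has exactly two global minimizers.
\end{enumerate}
When these hold, $\HFO$ solves $\Gamma$ for any $\lambda>0$ with
\begin{equation}\label{eq:cubic}
S(z,d)=\argmin_{w\in\U}\ \big[J_d(w)+\lambda\|w-z\|^3\big].
\end{equation}
A continuous controller solves $\Gamma$ if and only if $\U$ is convex.
\end{theorem}
\begin{proof}
Up to a constant, $J_d$ equals $J^a(u):=\frac12\|u-a\|_M^2$ with
$a=-M^{-1}H^\top Q_y(d-\hat y)$. This affine map from $d$ to $a$ is onto
$\R^m$. We fix an affine right inverse and index fibers by $a$.

\emph{(a) implies (b).} Take $\K$ from Theorem~\ref{th:split}(d). Let
$u\in\U$ lie in a ball centered at $a$, and set $a_t=(1-t)a+tu$. The union of
the sets $\K(a_t)$ over $t\in[0,1]$ is connected. It contains $\K(a)$, and it
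contains $u$ because $\Gamma(a_1)=\{u\}$. It lies in the ball, since
$w\in\Gamma(a_t)$ implies
\[
\|w-a\|_M\le\|u-a_t\|_M+\|a_t-a\|_M=\|u-a\|_M .
\]
Thus every point of the intersection is connected within it to $\K(a)$.

\emph{(b) implies (c).} We prove more. Suppose that $u\in\U$ and
$\lambda\ge0$ satisfy
\begin{equation}\label{eq:weak}
J^a(w)+\lambda\|w-u\|^3\ge J^a(u)\quad\text{for all $w\in\U$ near $u$}.
\end{equation}
We show that $u$ is a global minimizer. With $a_t$ as above,
\begin{multline*}
J^{a_t}(w)-J^{a_t}(u)\\=(1-t)\big(J^a(w)-J^a(u)\big)+\tfrac t2\|w-u\|_M^2 .
\end{multline*}
So $u$ is a strict local minimizer of $J^{a_t}$ for each $t\in(0,1)$. If $u$
is not a global minimizer of $J^a$, then it is not one of $J^{a_t}$ for small
$t$. The set $\{w\in\U:J^{a_t}(w)\le J^{a_t}(u)\}$ then has $u$ as an isolated
point and contains another point. This contradicts (b).

\emph{(c) implies (d).} Suppose that $\Gamma(a)=\{u_1,u_2\}$ with
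$u_1\neq u_2$. Moving $a$ slightly toward $u_2$ makes $u_2$ the only global
minimizer. By upper semicontinuity, the minimum over a small closed
neighborhood of $u_1$ in $\U$ is still attained in its relative interior. This
gives a local minimizer that is not global.

\emph{(d) implies (a).} The minimizers lie on a sphere of the norm
$\|\cdot\|_M$, which meets a line in at most two points. Since $H$ is linear
and injective, (d) gives Theorem~\ref{th:split}(c).

For~\eqref{eq:cubic}, take $W(z,d)=J_d(z)-\min_\U J_d$. The map $S$ has a
closed graph, and any step with $z'\neq z$ strictly decreases $W$. If
$z\in S(z,d)$, then~\eqref{eq:weak} holds at $z$, so $W(z,d)=0$. Hence $(W,S)$
is a descent rule for $\Gamma$, and Proposition~\ref{prop:gas} applies. The
last claim is Theorem~\ref{th:cont} with $\epsilon=0$.
\end{proof}

\section{Examples}\label{sec:ex}
In each example the plant is $\dot x=-x+u$, $y=x+d$, with $\D=\R^m$, $Q_y=I$,
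and $\hat y=0$.

\emph{A double well.} Let $\U=[-2,2]$ and $\Phi_u(u)=(u^2-1)^2-u^2/2$. Then
$\Lambda(v)=(v^2-1)^2$ and $\Delta=1$. By Theorem~\ref{th:cont}, no hybrid
controller solves $\Gamma_\epsilon$ for any $\epsilon<1$, which is the full
height of the barrier.

Even the set of stationary (KKT) points is not solvable. For $|d|>24$ the only
such point is an endpoint of $\U$, and the endpoint depends on the sign of
$d$. By Lemma~\ref{lem:cross}, a persistent subset must therefore contain
$w=-1/\sqrt3$ in some fiber, necessarily the one over $d=-\Lambda'(w)$. But
$\Lambda'$ has a strict local maximum at $w$. So $\{w\}$ is a piece of that
fiber, and there is no stationary point near $w$ for slightly smaller $d$. In
particular, hysteresis between the two wells cannot give stability for every
$d$.

\emph{Round constraints.} Let $Q_u=I$ and $m\ge2$. Each of the following
nonconvex sets satisfies Theorem~\ref{th:lin}(d).
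\begin{itemize}
\item A sphere. The nearest point is unique except from the center.
\item A compact convex set from which one or more disjoint open balls
contained in it are removed. The nearest point is unique except from the
centers of the balls.
\item The rotation group $SO(3)\subset\R^9$. In unit quaternions the cost is a
quadratic form plus a constant, so the minimizers form a projective space.
\end{itemize}
For these sets, $\HFO$ with~\eqref{eq:cubic} stabilizes the global optimum for
every disturbance. Since $\Delta=\infty$, no continuous controller solves
$\Gamma_\epsilon$ for any $\epsilon$.

\emph{A broken symmetry.} Let $\U$ be the unit circle and
$Q_u=\operatorname{diag}(1,1+\eta)$ with $\eta>0$. Up to a constant,
$J_d(u)=\eta u_2^2/2+\langle d,u\rangle$. The minimizers for $\eta=0$ are
$(\eta/2)$-optimal, so $\Gamma_{\eta/2}$ is solvable. Conversely, for
$d=(t,0)$, both points with $u_1=0$ have optimality gap $\eta/2+|t|$.
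Lemma~\ref{lem:cross} with $\Sigma=\{u_1=0\}$ then shows that
$\Gamma_\epsilon$ is not solvable for $\epsilon<\eta/2$. Thus the best
tolerance for hybrid controllers is exactly $\eta/2$, while continuous
controllers have none.

\section{Conclusion}
For plants that satisfy Assumption~\ref{as:plant}, hybrid feedback
optimization is solvable exactly when the target contains a persistent set,
and a two-timer sampled-data controller then suffices. Under
Assumption~\ref{as:cost}, continuous controllers require convexity. Hybrid
controllers go further, but exact optimality extends only to a nowhere dense
class of nonconvex costs, which Theorem~\ref{th:split} describes.

The impossibility results concern stability for every disturbance. They do not
exclude convergence without stability, or stability for almost every
disturbance. The general descent rule is defined by dynamic programming, and
we make no claim about its computational cost. Future work includes efficient
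descent rules and a formula for the best hybrid tolerance when there are
several outputs.

\begin{thebibliography}{99}
\bibitem{survey} A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. D\"orfler,
``Optimization algorithms as robust feedback controllers,'' \emph{Annual
Reviews in Control}, vol.~57, 100941, 2024.
\bibitem{chuy} O. J. R. Chuy, M. T. Hale, and R. G. Sanfelice, ``A hybrid
systems model of feedback optimization for linear systems: Convergence and
robustness,'' arXiv:2504.00321, 2025.
\bibitem{book} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid
Dynamical Systems: Modeling, Stability, and Robustness}. Princeton Univ.
Press, 2012.
\bibitem{bhat} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to
continuous global stabilization of rotational motion and the unwinding
phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, 2000.
\bibitem{disconnected} R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R.
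Teel, ``Robust hybrid controllers for continuous-time systems with
applications to obstacle avoidance and regulation to disconnected set of
points,'' in \emph{Proc. American Control Conf.}, 2006.
\bibitem{prieur} C. Prieur, R. Goebel, and A. R. Teel, ``Hybrid feedback
control and robust stabilization of nonlinear systems,'' \emph{IEEE Trans.
Automatic Control}, vol.~52, 2007.
\bibitem{timescale} A. Hauswirth, S. Bolognani, G. Hug, and F. D\"orfler,
``Timescale separation in autonomous optimization,'' \emph{IEEE Trans.
Automatic Control}, vol.~66, 2021.
\bibitem{haberle} V. H\"aberle, A. Hauswirth, L. Ortmann, S. Bolognani, and
F. D\"orfler, ``Non-convex feedback optimization with input and output
constraints,'' \emph{IEEE Control Systems Letters}, vol.~5, 2021.
\bibitem{safe} G. Delimpaltadakis, P. Mestres, J. Cort\'es, and W. P. M. H.
Heemels, ``Safe feedback optimization through control barrier functions,''
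arXiv:2602.09928, 2026.
\bibitem{fes} G. Belgioioso et al., ``Online feedback equilibrium seeking,''
arXiv:2210.12088, 2022.
\bibitem{satellite} O. J. R. Chuy, M. T. Hale, V. Sivaramakrishnan,
S. Phillips, and R. G. Sanfelice, ``Autonomous satellite rendezvous via hybrid
feedback optimization,'' arXiv:2602.21334, 2026.
\bibitem{ochoa} D. E. Ochoa and J. I. Poveda, ``Model-free optimization on
smooth compact manifolds: Overcoming topological obstructions using
zeroth-order hybrid dynamics,'' arXiv:2212.03321, 2022.
\bibitem{poveda} J. I. Poveda and A. R. Teel, ``Hybrid set-seeking systems:
Model-free feedback optimization via hybrid inclusions,'' arXiv:2512.15678,
2025.
\bibitem{guddat} J. Guddat, F. Guerra Vazquez, and H. Th. Jongen,
\emph{Parametric Optimization: Singularities, Pathfollowing and Jumps}. Wiley,
1990.
\bibitem{whyburn} G. T. Whyburn, \emph{Topological Analysis}. Princeton Univ.
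Press, 1958.
\bibitem{klee} V. Klee, ``Convexity of Chebyshev sets,'' \emph{Mathematische
Annalen}, vol.~142, 1961.
\bibitem{vlasov} L. P. Vlasov, ``Approximative properties of sets in normed
linear spaces,'' \emph{Russian Mathematical Surveys}, vol.~28, 1973.
\bibitem{banchoff} T. F. Banchoff, ``The spherical two-piece property and
tight surfaces in spheres,'' \emph{J. Differential Geometry}, vol.~4, 1970.
\bibitem{deadzone} B. B. Peterson and K. S. Narendra, ``Bounded error adaptive
control,'' \emph{IEEE Trans. Automatic Control}, vol.~27, 1982.
\bibitem{sontag} E. D. Sontag and Y. Wang, ``Output-to-state stability and
detectability of nonlinear systems,'' \emph{Systems \& Control Letters},
vol.~29, 1997.
\bibitem{cubic} Y. Nesterov and B. T. Polyak, ``Cubic regularization of Newton
method and its global performance,'' \emph{Mathematical Programming},
vol.~108, 2006.
\bibitem{alberti} G. Alberti, ``On the structure of singular sets of convex
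functions,'' \emph{Calc. Var. Partial Differential Equations}, vol.~2, 1994.
\end{thebibliography}
\end{document}
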